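\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\seg}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{EF1 Allocations for Identical Crossing-Free Valuations,\\ and Two Relaxations for All Identical Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It is not known whether agents who share one arbitrary valuation over indivisible items can always be given an allocation that is envy-free up to one item (EF1). Bhaskar, Kumar, Pandit, and Rakshitha proved this for valuations that take three values, and proposed such valuations as a route to the general case.

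We prove three results for any number of identical agents, with no bound on the number of values and no assumption on their signs. Firstly, complete EF1 allocations exist if the valuation avoids one order pattern on four sets, which we call a crossing. This covers every integer valuation whose marginal values are all at least $-1$, or all at most $1$. Secondly, for every valuation there is a complete allocation in which any envy is resolved by adding one item to, or removing one item from, the envied bundle. Both allocations have connected bundles and can be found in polynomial time. Thirdly, for every valuation over $t$ types of items, there is an EF1 allocation that leaves at most $t(t+1)/2$ items unallocated, however many agents and items there are. For $t\le 3$ there is a complete one. The existence of complete EF1 allocations for all identical valuations remains open.
\end{abstract}

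\section{Introduction}

Indivisible items cannot always be divided without envy, and the standard remedy is to tolerate envy that a single item accounts for. An allocation is \emph{envy-free up to one item} (EF1) if an envious agent can always be satisfied by deleting one item, either from her own bundle or from the bundle she envies~\cite{Budish,LMMS}. Such allocations exist when each agent can label every item once and for all as a good or a chore~\cite{BSV}. Much less is understood when the same item improves some bundles and spoils others.

This is so even if all agents have the same valuation $v$. For goods, one hands the next item to the poorest agent, and for chores, to the richest. For a general $v$, every remaining item may make the poorest agent poorer and the richest agent richer. Bhaskar, Kumar, Pandit, and Rakshitha~\cite{BKPR} overcame this for \emph{trilean} valuations, which take three values, by classifying bundles according to the effect of deleting an item. Their stated aim was to reach arbitrary identical valuations by allowing more values. We take three steps towards that aim. Each holds for any number of identical agents and any number of values.

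\emph{Firstly}, we isolate a single obstruction. Two disjoint bundles $S$ and $T$ form a \emph{crossing} if there are items $x\in S$ and $y\in T$ with
\begin{equation}\label{eq:crossing}
v(S)\;<\;v(T\setminus\{y\})\;<\;v(S\setminus\{x\})\;<\;v(T).
\end{equation}
We show that every valuation has a complete allocation in which each pair of bundles is either mutually EF1 or a crossing (Theorem~\ref{thm:crossing}). Hence valuations without crossings admit complete EF1 allocations. A crossing needs four values, so trilean valuations are a special case. So are all integer valuations in which adding an item loses at most one unit, while gains are unrestricted. Equivalently, these are the functions $g(S)-|S|$ with $g$ integer-valued and nondecreasing, and they include all valuations with marginal values in $\{-1,0,1\}$.

\emph{Secondly}, we show that one item accounts for all envy under \emph{every} identical valuation, provided the item may be added as well as removed. There is a complete allocation in which each envied bundle, after gaining or losing one item, is envied by nobody (Theorem~\ref{thm:edit}). The best previous guarantee for arbitrary identical valuations changes two items, one in each bundle~\cite{DI,CRDS}. For both of these theorems the bundles are intervals in any prescribed order of the $m$ items, and $O(m^2)$ value queries suffice to find them.

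\emph{Thirdly}, we keep the standard definition of EF1, allow every valuation, and relax completeness. Suppose the items come in $t$ types. Unlike for the separable valuations of~\cite{BKPR}, the value may depend on the $t$ counts in any way. We show that an EF1 allocation exists with at most $t(t+1)/2$ unallocated items, and with none if $t\le3$. Alternatively, all items can be allocated so that all but $t$ agents are mutually EF1 (Theorem~\ref{thm:types}). These bounds do not depend on the number of agents or items. They follow from a fractional form of the general question, which we settle in full: for any valuation and any prescribed item probabilities, there is a random bundle with these probabilities, any two of whose outcomes satisfy the EF1 condition (Theorem~\ref{thm:hull}).

We do not settle whether complete EF1 allocations exist for all identical valuations. The conclusion describes what is left.

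\section{Related Work}

For agents with different valuations, EF1 allocations are known to exist for monotone valuations~\cite{LMMS}, additive valuations with mixed signs~\cite{ACIW}, doubly monotone valuations~\cite{BSV}, and two-valued valuations~\cite{Berczi,BKPR,SV}. B\'erczi et al.~\cite{Berczi} proved existence for two agents with arbitrary valuations, and noted that the problem is open for more agents even if they are identical.

For identical agents, the closest results on exact EF1 are the trilean theorem of~\cite{BKPR}, whose algorithm may use exponentially many queries, and the work of Hosseini et al.~\cite{HHSY} on equitability. The latter gives EF1 for identical valuations that are nonnegative, or subadditive with a nonnegative value for the set of all items, and for the negatives of such valuations. Theorem~\ref{thm:crossing} makes no assumption on signs. For example, let the items be the vertices of a graph with more edges than vertices, and let $v(S)$ be the number of edges inside $S$ minus $|S|$. This valuation has no crossing, and in general it belongs to none of the classes above.

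Weaker guarantees are known more widely. For nonnegative valuations, Barman and Verma~\cite{BV} obtain equitability up to three additions or removals. Bil\`o, Loebl, and Vinci~\cite{BLV} obtain connected allocations that are envy-free after removing an item from \emph{each} of the two bundles, for valuations that are all nonnegative or all nonpositive. For three such agents they obtain EF1. Dupr\'e la Tour and Igarashi~\cite{DI} extend the two-removal guarantee to arbitrary valuations when the agents are identical or their number is a prime power, and Cookson et al.~\cite{CRDS} achieve it in the same cases with balanced bundles.

Rounding a continuous division is the usual way to obtain connected allocations~\cite{Bilo22,Igarashi,BLV,DI}, and we follow it, starting from the equipartition theorem of Avvakumov and Karasev~\cite{AK}. Our rounding rule depends on the valuation and coordinates the two ends of each bundle, and this is what saves the second item. The proof of Theorem~\ref{thm:hull} counts alternating chains over a sequence of hemispheres, as in proofs of Fan's lemma~\cite{Fan,PS}. It borrows from Hobby and Rice~\cite{HR} the encoding of signed time intervals by points of a sphere.

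\section{Preliminaries}

\paragraph*{Problem instance}
There are $n\ge1$ agents and a set $M=[m]$ of $m\ge1$ items. All agents have the valuation $v:2^M\to\R$, on which we assume nothing unless stated. Algorithms access $v$ by value queries. The \emph{marginal values} of $v$ are the numbers $v(S)-v(S\setminus\{x\})$ for $x\in S$. We write $\one_S$ for the indicator vector of $S$.

\paragraph*{Allocation}
An allocation is a tuple $(A_1,\dots,A_n)$ of disjoint and possibly empty bundles. It is \emph{complete} if their union is $M$.

\paragraph*{EF1 and compatible bundles}
Following~\cite{BKPR}, a \emph{child} of $S$ is a set $S\setminus\{x\}$ with $x\in S$. Let $I(S)$ be the smallest closed interval that contains the values of $S$ and of all its children. Two sets $S,T$, not necessarily disjoint, are \emph{compatible} if
\[
v(S)\in I(T)\quad\text{or}\quad v(T)\in I(S).
\]
If $v(S)<v(T)$, this says that some child of $T$ is worth at most $v(S)$, or some child of $S$ is worth at least $v(T)$. Thus two agents are \emph{mutually EF1} exactly when their bundles are compatible, and an allocation is EF1 exactly when its bundles are pairwise compatible. A set is compatible with itself and with its children. Compatibility depends only on the order of the values.

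\paragraph*{Segments}
For integers $0\le a\le b\le m$, the \emph{segment} $\seg ab$ is the set $\{a+1,\dots,b\}$, which is empty if $a=b$. An allocation is \emph{connected} if its bundles are segments. Two segments are \emph{neighbours} if one is a child of the other, that is, if they differ in one end item.

\paragraph*{Crossing-free valuations}
A valuation is \emph{crossing-free} if no two disjoint sets satisfy~\eqref{eq:crossing}. A crossing involves four distinct values, a negative marginal value, and a positive one. If $v$ is integer-valued, these marginal values are at most $-2$ and at least $2$, respectively. Hence the following valuations are crossing-free: those with at most three values, monotone valuations, integer valuations with all marginal values at least $-1$, and integer valuations with all marginal values at most $1$.

\paragraph*{Item types}
The instance has \emph{$t$ types} if $M$ is partitioned into $M_1,\dots,M_t$ and $v(S)$ depends only on the vector $(|S\cap M_1|,\dots,|S\cap M_t|)$. We then identify a bundle with this vector, and write $m_j=|M_j|$.

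\section{Connected Allocations for Identical Valuations}

This section proves the following two theorems.

\begin{theorem}\label{thm:crossing}
For any number of agents with an identical valuation $v$, there is a complete connected allocation with the following property. Whenever $v(A_i)<v(A_j)$, either the envy is resolved by removing an end item of $A_i$ or of $A_j$, or $A_i$ and $A_j$ form a crossing. In particular, if $v$ is crossing-free, there is a complete connected EF1 allocation. The allocation can be found with $O(m^2)$ queries in time $O(nm^4)$.
\end{theorem}

\begin{theorem}\label{thm:edit}
For any number of agents with an identical valuation $v$, there is a complete connected allocation in which every envied bundle $A_j$ has a neighbour $B_j$ with $v(B_j)\le\min_i v(A_i)$. It can be found with $O(m^2)$ queries in time $O(nm^4)$.
\end{theorem}

Neither theorem can be strengthened to give connected EF1 allocations for all valuations, since four identical agents with ten items may have no such allocation~\cite[Theorem~5.2]{BLV}.

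For both proofs we attach to every segment an interval of real numbers, chosen so that two bundles with intersecting intervals are fair to each other. The next lemma then supplies the allocation. Its only hypothesis is a local one.

\begin{lemma}\label{lem:partition}
Suppose each segment $S$ is given a nonempty compact interval $J(S)\subseteq\R$, and $J(S)\cap J(T)\ne\emptyset$ whenever $S$ and $T$ are neighbours. Then for every $n$ there is a complete connected allocation with $J(A_1)\cap\dots\cap J(A_n)\neq\emptyset$. Given the intervals, Algorithm CommonPoint finds one in time $O(nm^4)$.
\end{lemma}

\begin{algorithm}[ht]
\caption{CommonPoint}
\begin{algorithmic}[1]
\REQUIRE The number $n$, and an interval $J(S)$ for every segment $S$.
\ENSURE A complete connected allocation whose intervals share a point.
\FORALL{left endpoints $\theta$ of the intervals $J(S)$}
  \STATE $C_0=\{0\}$.
  \FOR{$i=1$ to $n$}
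    \STATE $C_i=\{b : \theta\in J(\seg ab)\text{ for some }a\in C_{i-1}\text{ with }a\le b\}$.
  \ENDFOR
  \IF{$m\in C_n$}
    \STATE Trace back cuts $m=a_n\ge\dots\ge a_0=0$, and \textbf{return} the bundles $\seg{a_{i-1}}{a_i}$.
  \ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{The Partition Lemma}

We use two known results. The first is stated after rescaling the segment and adding a constant to the function.

\begin{proposition}[{Avvakumov and Karasev~\cite[Theorem 1.1]{AK}}]\label{prop:AK}
Let $\Delta=\{(x,y):0\le x\le y\le m\}$, and let $f:\Delta\to\R$ be continuous and constant on the diagonal $x=y$. For every $n$ there are $0=x_0\le x_1\le\dots\le x_n=m$ such that $f(x_{i-1},x_i)$ is the same for all $i\in[n]$.
\end{proposition}

\begin{proposition}[Insertion theorem, see~\cite{Tong}]\label{prop:insert}
Let $\ell\le h$ be real functions on a metric space, with $\ell$ upper semicontinuous and $h$ lower semicontinuous. Then there is a continuous $g$ with $\ell\le g\le h$.
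\end{proposition}

The plan is to build a function $f$ from the intervals, equalise it, and round each cut to a nearest integer. Care is needed only for a piece whose two ends both lie halfway between integers.

A \emph{rounding} of $x\in[0,m]$ is an integer within distance $1/2$ of $x$. A point $(x,y)\in\Delta$ is a \emph{corner} if both $x$ and $y$ have two roundings. Let $\Delta^\circ$ be $\Delta$ without its corners. Distances in $\Delta$ are measured in the maximum norm.

Let $p=(x,y)\in\Delta^\circ$. Any roundings $a$ of $x$ and $b$ of $y$ satisfy $a\le b$, since $a>b$ would force $x=y=b+1/2$. Let $R(p)$ be the set of segments $\seg ab$ obtained in this way. It consists of one segment or of two neighbours. Hence
\[
C(p)=\bigcap_{S\in R(p)}J(S)
\]
is nonempty.

\begin{claim}\label{clm:corner}
For every corner $c=(a+\frac12,b+\frac12)$ there are segments $P_c=\seg a{b'}$ and $Q_c=\seg{a+1}{b''}$, with $b',b''\in\{b,b+1\}$, such that the interval $K_c=J(P_c)\cap J(Q_c)$ is nonempty and meets $C(p)$ for every $p\in\Delta^\circ$ within distance $1/4$ of $c$. If $a=b$, we can take $P_c=Q_c=\emptyset$.
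\end{claim}

\begin{proof}
If $a=b$, take $P_c=\seg aa$ and $Q_c=\seg{a+1}{a+1}$. Near $c$, the set $R(p)$ is contained in $\{\emptyset,\{a+1\}\}$. These two segments are neighbours, so $C(p)$ meets $J(\emptyset)$.

If $a<b$, consider the two pairs
\[
\bigl\{\seg ab,\ \seg{a+1}{b+1}\bigr\}\qquad\text{and}\qquad\bigl\{\seg a{b+1},\ \seg{a+1}b\bigr\}.
\]
Each member of one pair is a neighbour of both members of the other. If the intervals of the first pair are disjoint, then both intervals of the second pair contain the gap between them. So one of the pairs has intersecting intervals, and we let it be $\{P_c,Q_c\}$.

For $p$ within distance $1/4$ of $c$, the set $R(p)$ consists of one of these four segments or of two neighbours among them. It therefore contains at most one segment $S$ other than $P_c$ and $Q_c$. The intervals $J(S)$, $J(P_c)$, $J(Q_c)$ intersect pairwise, and so have a common point.
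\end{proof}

Fix $P_c,Q_c$ for every corner, taking both empty for corners on the diagonal. Also fix a number $w\in J(\emptyset)$.

\begin{claim}\label{clm:selection}
There is a bounded continuous function $g:\Delta^\circ\to\R$ such that
\begin{enumerate}
\item $g(p)\in C(p)$ for all $p$,
\item $g(p)\in K_c$ if $p$ is at distance at most $1/4$ from a corner $c$, and
\item $g(p)=w$ if $p$ is on the diagonal.
\end{enumerate}
\end{claim}

\begin{proof}
Let $D(p)$ be the set of numbers that the three conditions allow at $p$. A point is within distance $1/4$ of at most one corner, so off the diagonal $D(p)$ is nonempty by Claim~\ref{clm:corner}. On the diagonal, $C(p)=J(\emptyset)$. Moreover, a corner $c$ within distance $1/4$ of the diagonal lies on it, and has $K_c=J(\emptyset)$. So $D(p)=\{w\}$ there.

The conditions amount to finitely many constraints, each of which imposes a fixed compact interval on a closed subset of $\Delta^\circ$. (The interval $J(S)$ is imposed on $\{p:S\in R(p)\}$.) Hence $D(p')\supseteq D(p)$ for all $p'$ close enough to $p$. It follows that $\min D$ is upper semicontinuous and $\max D$ is lower semicontinuous. Both are bounded, and Proposition~\ref{prop:insert} gives $g$.
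\end{proof}

In general $g$ has no continuous extension to the corners. We repair it in small neighbourhoods of the corners, and then let these neighbourhoods shrink.

\begin{proof}[Proof of Lemma~\ref{lem:partition}]
For each corner $c$ pick $\kappa_c\in K_c$, with $\kappa_c=w$ if $c$ is on the diagonal. For $0<\eta<1/4$ define $f_\eta:\Delta\to\R$ as follows. Put $f_\eta(c)=\kappa_c$ at each corner. If $p$ is at distance $\rho\in(0,\eta)$ from a corner $c$, put
\[
f_\eta(p)=\Bigl(1-\frac\rho\eta\Bigr)\kappa_c+\frac\rho\eta\,g(p).
\]
Elsewhere put $f_\eta=g$. Since $g$ is bounded, $f_\eta$ is continuous. It equals $w$ on the diagonal, and it takes values in $K_c$ at all points within distance $1/4$ of $c$.

Proposition~\ref{prop:AK} gives cuts for $f_\eta$, with a common value $\theta_\eta$. Along some sequence $\eta\to0$, the cuts converge to $0=x_0\le\dots\le x_n=m$, and $\theta_\eta$ converges to some $\theta$. Let $p_i=(x_{i-1},x_i)$. There are two cases.
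\begin{enumerate}
\item If $p_i$ is not a corner, then $f_\eta=g$ on a fixed neighbourhood of $p_i$ for all small $\eta$. Hence $\theta=g(p_i)\in C(p_i)$.
\item If $p_i$ is a corner $c$, then $\theta_\eta\in K_c$ for all small $\eta$ in the sequence. Hence $\theta\in K_c$.
\end{enumerate}

We round the cuts from left to right, starting with $a_0=0$. Suppose a rounding $a_{i-1}$ of $x_{i-1}$ has been chosen. In the first case, let $a_i$ be any rounding of $x_i$. Then $\seg{a_{i-1}}{a_i}\in R(p_i)$. In the second case, one of $P_c$ and $Q_c$ has left cut $a_{i-1}$. Let $a_i$ be its right cut, which is a rounding of $x_i$. In both cases $a_{i-1}\le a_i$ and $\theta\in J(\seg{a_{i-1}}{a_i})$. Since $m$ is its own only rounding, $a_n=m$. This proves existence.

If finitely many compact intervals share a point, they all contain the largest of their left endpoints. So Algorithm CommonPoint succeeds. It tries $O(m^2)$ values of $\theta$ and spends time $O(nm^2)$ on each.
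\end{proof}

\subsection{Crossing-Free Valuations}

Taking $J(S)=I(S)$ in Lemma~\ref{lem:partition} recovers the known guarantee with two removals. To obtain EF1, we let the interval of a bundle stop short of the values of its children. The intervals of the children grow to close the gap.

\begin{proof}[Proof of Theorem~\ref{thm:crossing}]
Query all segments, and let $\rho(S)\in\mathbb Z$ be the rank of $v(S)$ among the distinct values found. Let $\ell(S)$ and $h(S)$ be the least and greatest rank among $S$ and those of its children that are segments. Define
\[
J(S)=\Bigl[\,\min\bigl\{\rho(S)-\tfrac13,\ \ell(S)+\tfrac13\bigr\},\ \ \max\bigl\{\rho(S)+\tfrac13,\ h(S)-\tfrac13\bigr\}\Bigr].
\]
Let the segment $S$ be a child of the segment $T$. If $\rho(S)=\rho(T)$, both intervals contain this rank. If $\rho(S)<\rho(T)$, both contain $\rho(S)+\frac13$, because $\ell(T)\le\rho(S)$. If $\rho(S)>\rho(T)$, both contain $\rho(S)-\frac13$, because $h(T)\ge\rho(S)$. So Lemma~\ref{lem:partition} applies.

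Let $S,T$ be bundles of the resulting allocation with $v(S)<v(T)$, and suppose that no removal of an end item resolves the envy. Then $\rho(S)<\ell(T)$ and $h(S)<\rho(T)$. Consequently
\[
\rho(S)+\tfrac13<\rho(T)-\tfrac13,\qquad \rho(S)+\tfrac13<\ell(T)+\tfrac13,\qquad h(S)-\tfrac13<\rho(T)-\tfrac13 .
\]
But $\max J(S)\ge\min J(T)$, and the only comparison left to account for this is $h(S)-\frac13\ge\ell(T)+\frac13$. Hence
\[
\rho(S)<\ell(T)<h(S)<\rho(T).
\]
The two middle ranks belong to a child of $T$ and a child of $S$, so $S$ and $T$ form a crossing.
\end{proof}

\subsection{One Added or Removed Item}

\begin{proof}[Proof of Theorem~\ref{thm:edit}]
Query all segments. Let $\mu(S)$ be the least value among $S$ and all its neighbours, and let $J(S)=[\mu(S),v(S)]$. If $S$ and $T$ are neighbours, then $\min\{v(S),v(T)\}$ lies in both intervals. Lemma~\ref{lem:partition} gives an allocation and a number $\theta$ with $\mu(A_j)\le\theta\le v(A_i)$ for all $i,j$. If $A_j$ is envied, then $v(A_j)>\theta$. So $\mu(A_j)$ is the value of a neighbour $B_j$, as required.
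\end{proof}

Applying the theorem to $-v$ gives an allocation in which, instead, each envious agent loses all her envy by adding one item to her own bundle or removing one from it. In either allocation the values of any two bundles differ by at most the largest absolute marginal value. This is the envy bound that Lipton et al.~\cite{LMMS} proved for monotone valuations, and an instance with one item shows that it is tight. Two removals give only twice this bound.

\section{Arbitrary Valuations over Item Types}

We now allow crossings and use the standard definition of EF1 throughout.

\begin{theorem}\label{thm:types}
Suppose $n$ agents have an arbitrary identical valuation over items of $t$ types. Then:
\begin{enumerate}
\item There is an EF1 allocation that leaves at most $(t+1)/2$ items of each type unallocated.
\item There is a complete allocation in which at least $n-t$ agents are pairwise mutually EF1.
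\item If $t\le3$, there is a complete EF1 allocation.
\end{enumerate}
In each case every agent receives $\lfloor m_j/n\rfloor$ or $\lceil m_j/n\rceil$ items of type $j$.
\end{theorem}

We obtain this by rounding the following statement, in which neither agents nor types appear.

\begin{theorem}\label{thm:hull}
Let $u:2^{[d]}\to\R$ be any valuation and let $y\in[0,1]^d$. Then $y$ is a convex combination of the indicator vectors of sets that are pairwise compatible under $u$.
\end{theorem}

\paragraph*{An example needing more than one threshold}
A simple certificate for EF1, used in~\cite{HHSY}, is a number $\theta$ that lies in every $I(A_i)$, with all the values $v(A_i)$ weakly on the same side of it. Such a number need not exist. Take four agents and five items, with $v(\emptyset)=0$, $v(\{x\})=x$, and $v(S)=-|S|$ for $|S|\ge2$. Every complete allocation has a bundle of negative value, and a bundle $S$ with at most one item, for which $\min I(S)=0$. So $\theta\ge0$, and all values must be at most $\theta$. No bundle can then have three or more items. This forces two bundles $S$ with at most one item and different values, and both would need $v(S)=\max I(S)=\theta$.

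Nevertheless $(\{1\},\{2\},\{3\},\{4,5\})$ is EF1, because the interval of each bundle contains the values of all the bundles before it. We therefore replace the threshold by a nested family of intervals.

\subsection{Growing Windows}

We may assume that $d\ge1$ and, by taking ranks, that $u$ has values in $\{1,\dots,L\}$. Until the end of the proof of Theorem~\ref{thm:hull}, the intervals $I(S)$ refer to $u$. Let
\[
X=[0,L+1]\times\Bigl\{z\in\R^{d+1}:\sum_i|z_i|=L\Bigr\}.
\]
A point $\gamma=(\theta,z)\in X$ describes a \emph{window} $W_\gamma(r)\subseteq\R$ that grows as the time $r$ runs from $0$ to $L$. The window starts as the single point $\theta$. It then passes through phases $d+1,d,\dots,1$, in this order, and phase $i$ lasts for time $|z_i|$. If $z_i>0$, the upper end rises at unit speed during this phase. If $z_i<0$, the lower end falls at unit speed. Thus $W_\gamma(r)$ is a closed interval of length $r$, and its ends are continuous functions of $(\gamma,r)$.

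We say that $\gamma$ \emph{accepts} a set $S\subseteq[d]$ if
\[
u(S)\in W_\gamma(r)\subseteq I(S)\quad\text{for some }r\in[0,L].
\]
By compactness, the points that accept a given set form a closed subset of $X$.

\begin{claim}\label{clm:clique}
The sets accepted by $\gamma$ are pairwise compatible.
\end{claim}

\begin{proof}
If $S$ is accepted at time $r$ and $T$ at time $r'\ge r$, then $u(S)\in W_\gamma(r)\subseteq W_\gamma(r')\subseteq I(T)$.
\end{proof}

The \emph{sign} of $S$ at $\gamma$ is $+$ if $u(S)>\theta$, and $-$ if $u(S)<\theta$. A set with $u(S)=\theta$ is accepted at time $0$, so every set that is not accepted has a sign. A \emph{chain with $k$ steps} is a sequence $S_0\subset\dots\subset S_k$ in which each set is a child of the next. It is \emph{alternating} if consecutive sets have opposite signs.

For $1\le k\le d+1$ and $\eps\in\{+,-\}$, let
\[
X_k^\eps=\{(\theta,z)\in X:\ \eps z_k\ge0,\text{ and }z_i=0\text{ for }i>k\}.
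\]
This is the product of an interval and a hemisphere, and so is a $k$-dimensional ball. Its boundary consists of the two \emph{lids} $\theta=0$ and $\theta=L+1$, together with $X_{k-1}^+\cup X_{k-1}^-$ if $k\ge2$. The next lemma says that a window with few phases must accept some member of a long alternating chain.

\begin{lemma}\label{lem:chain}
Let $\gamma\in X_k^\eps$, and let $S_0\subset\dots\subset S_k$ be an alternating chain at $\gamma$ in which $S_0$ has sign $-\eps$. Then $\gamma$ accepts one of $S_1,\dots,S_k$.
\end{lemma}

\begin{proof}
We treat $\eps=+$; the other case is symmetric. Let $\tau_j>0$ be the first time at which the window contains $u(S_j)$, with $\tau_j=\infty$ if it never does. The values $u(S_{j-1})$ and $u(S_j)$ lie on opposite sides of $\theta$, and are less than $L$ apart. So the final window contains at least one of them, and $\min\{\tau_{j-1},\tau_j\}$ is finite.

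Suppose $\tau_j\le\tau_{j-1}$ for some $j\ge1$. At time $\tau_j$ one end of the window equals $u(S_j)$, and the other end has not passed $u(S_{j-1})$. Since $S_{j-1}$ is a child of $S_j$, the window lies in $I(S_j)$. Thus $S_j$ is accepted.

Otherwise $\tau_0<\tau_1<\dots<\tau_k$, and in particular $\tau_0,\dots,\tau_{k-1}$ are finite. Only phases $k,\dots,1$ can have positive duration, and $z_k\ge0$. Merging consecutive phases of the same direction, we can divide the time into at most $k$ stages, such that only the upper end moves in odd stages and only the lower end moves in even stages. (The first stage may be empty.) The value $u(S_0)$ is below $\theta$, so it is reached in stage $2$ or later. Each subsequent value is reached later and by the other end, hence in a later stage. So $u(S_{k-1})$ is reached in stage $k+1$ or later, a contradiction.
\end{proof}

\subsection{Counting Alternating Chains}

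We identify subsets of $[d]$ with vertices of the cube $[0,1]^d$. A maximal chain of a $k$-dimensional face runs from its least vertex to its greatest vertex in $k$ steps. Given signs on the vertices of a face $F$, let $N^\eps(F)$ be the number of alternating maximal chains of $F$ whose first set has sign $\eps$. If $F$ is a vertex, this is $1$ when its sign is $\eps$ and $0$ otherwise. All congruences below are modulo $2$.

\begin{lemma}\label{lem:parity}
Let $Q$ be a face of dimension $k+1\ge1$ with signs on its vertices. Then for each $\eps$,
\[
\sum_{F\text{ facet of }Q}N^\eps(F)\equiv N^+(Q)+N^-(Q).
\]
\end{lemma}

\begin{proof}
For $1\le j\le k+1$, let $B_j$ count the maximal chains $S_0\subset\dots\subset S_{k+1}$ of $Q$ in which $S_0$ has sign $\eps$, and the sign changes at every step except the step from $S_{j-1}$ to $S_j$.

Each maximal chain of a facet arises in exactly one way by deleting the first or the last set of a maximal chain of $Q$. Deleting the last set leaves an alternating chain starting with $\eps$ in $N^\eps(Q)+B_{k+1}$ cases. Deleting the first set does so in $N^{-\eps}(Q)+B_1$ cases. It remains to show that $B_1\equiv B_{k+1}$.

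For $1\le j\le k$, the chains counted by $B_j+B_{j+1}$ are those with certain prescribed signs at all positions other than $j$, and an arbitrary sign at position $j$. Replacing $S_j$ by the other set strictly between $S_{j-1}$ and $S_{j+1}$ pairs these chains off. Hence $B_j\equiv B_{j+1}$.
\end{proof}

We can now prove the convex hull theorem. If it failed, a separating hyperplane would attach to each $\gamma$ a face of the cube with no accepted vertex. We show that these faces would have to contain alternating chains of every length up to $d+1$.

\begin{proof}[Proof of Theorem~\ref{thm:hull}]
By Claim~\ref{clm:clique}, it suffices to find $\gamma$ such that $y$ lies in the convex hull of the sets accepted by $\gamma$. Suppose there is none.

\paragraph*{Step 1 (a face for each point).}
For each $\gamma$ there is a vector $p\in\R^d$ with $p\cdot(\one_S-y)<0$ for all accepted $S$. Points close to $\gamma$ accept no further sets, so the same vector works for them. A partition of unity therefore gives a continuous map $p:X\to\R^d$ with
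\begin{equation}\label{eq:price}
p(\gamma)\cdot(\one_S-y)<0\quad\text{whenever $\gamma$ accepts $S$.}
\end{equation}
The points accepting a given set form a compact set, so~\eqref{eq:price} survives small uniform changes of $p$.

Take a fine triangulation of $X$ in which all the balls $X_k^\eps$ and their lids are subcomplexes. We may assume that $p$ is affine on each simplex. Perturbing its values at the vertices, we may also assume:
\begin{equation}\label{eq:generic}
\text{at every point of a $k$-simplex, at most $k$ coordinates of $p$ vanish.}
\end{equation}
Indeed, a violation makes $k+1$ vectors in $\R^{k+1}$, one from each vertex of the simplex, linearly dependent.

Let $F(\gamma)$ be the face of the cube on which the linear function $p(\gamma)$ is maximised. Its sets contain all items $x$ with $p_x(\gamma)>0$ and none with $p_x(\gamma)<0$. Its dimension is the number of vanishing coordinates. Every vertex $S$ of $F(\gamma)$ has $p(\gamma)\cdot\one_S\ge p(\gamma)\cdot y$. So by~\eqref{eq:price}, \emph{no vertex of $F(\gamma)$ is accepted by $\gamma$}. In particular, all these vertices have signs.

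\paragraph*{Step 2 (counting on simplices).}
Let $\sigma$ be a $k$-simplex and $H\subseteq[d]$ a set of $k$ coordinates. By~\eqref{eq:generic}, the affine set on which these coordinates of $p$ vanish misses the boundary of $\sigma$. It therefore meets $\sigma$ in at most one point. So we can define the finite sum
\[
c^\eps(\sigma)=\sum_{\gamma\in\sigma:\ \dim F(\gamma)=k}N^\eps(F(\gamma)),
\]
where each term uses the signs at $\gamma$. We extend $c^\eps$ additively to collections of $k$-simplices. We claim that every $(k+1)$-simplex $\pi$ satisfies
\begin{equation}\label{eq:stokes}
c^+(\partial\pi)\equiv c^+(\pi)+c^-(\pi).
\end{equation}

Fix $H$ with $|H|=k$. In the affine hull of $\pi$, the zero set of these coordinates is empty or has dimension at least one. It misses all faces of $\pi$ of dimension below $k$, and meets each facet in at most one point. So its intersection with $\pi$ is empty, or is a line segment joining interior points of two different facets. By~\eqref{eq:generic}, every other coordinate of $p$ is nonzero at the ends of this line segment, and no two of them vanish at the same point of it. A coordinate that vanishes on it changes sign there.

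Cut these line segments, for all $H$, at the points where a further coordinate vanishes, and call the pieces \emph{arcs}. In the interior of an arc, $F(\gamma)$ is a fixed $k$-dimensional face $F$. At the ends of the arc, $F(\gamma)$ contains $F$. The vertices of $F$ are thus never accepted along the closed arc, so $\theta$ never equals one of their values, and their signs are constant. Give the arc the weight $N^+(F)$.

Now add up the weights over all ends of all arcs. The total is even. The ends on $\partial\pi$ contribute $c^+(\partial\pi)$. The other ends are the points $\gamma\in\pi$ where $Q=F(\gamma)$ has dimension $k+1$. At such a point, each of the $k+1$ vanishing coordinates becomes positive along one arc and negative along another. So exactly one arc ends there for each facet of $Q$. By Lemma~\ref{lem:parity}, the point contributes $N^+(Q)+N^-(Q)$ modulo $2$. This proves~\eqref{eq:stokes}.

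\paragraph*{Step 3 (induction on the dimension).}
By Lemma~\ref{lem:chain} and Step 1,
\begin{equation}\label{eq:zero}
c^{-\eps}(X_k^\eps)=0\qquad\text{for all $k$ and $\eps$.}
\end{equation}
Sum~\eqref{eq:stokes} over the $k$-simplices of $X_k^\eps$. Interior $(k-1)$-simplices are counted twice, so together with~\eqref{eq:zero} we obtain
\[
c^\eps(X_k^\eps)\equiv c^+(\partial X_k^\eps).
\]
We show by induction on $k$ that this number is odd for both choices of $\eps$. All signs are $+$ on the lid $\theta=0$, and all are $-$ on the lid $\theta=L+1$. For $k=1$ the boundary is one point on each lid, and these contribute $1$ and $0$. For $k\ge2$ the lids contribute nothing, since they have no alternating chain with a positive number of steps. Hence, by the induction hypothesis and~\eqref{eq:zero},
\[
c^\eps(X_k^\eps)\equiv c^+(X_{k-1}^+)+c^+(X_{k-1}^-)\equiv1+0 .
\]
In particular $c^+(X_{d+1}^+)\ne0$, so some $F(\gamma)$ has dimension $d+1$. The cube $[0,1]^d$ has no such face, and this contradiction proves the theorem.
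\end{proof}

\subsection{From Convex Combinations to Allocations}

\begin{proof}[Proof of Theorem~\ref{thm:types}]
Let $q_j=\lfloor m_j/n\rfloor$. Number the types so that $1,\dots,d$ are those for which $n$ does not divide $m_j$. If $d=0$, we give everyone the bundle $q$. Otherwise, let $y_j=m_j/n-q_j$ for $j\in[d]$. After each agent receives $q$, there remain $ny_j$ \emph{extra} items of type $j$. For $S\subseteq[d]$ define $u(S)=v(q+\one_S)$. By \emph{assigning $S$} to an agent we mean giving her the bundle $q+\one_S$. Children of $S$ correspond to children of this bundle. So agents who are assigned sets that are compatible under $u$ are mutually EF1.

By Theorem~\ref{thm:hull} and Carath\'eodory's theorem, any $y'\in[0,1]^d$ can be written as
\begin{equation}\label{eq:combination}
y'=\sum_{i=1}^s\lambda_i\one_{S_i},\qquad\lambda_i>0,\qquad\sum_{i=1}^s\lambda_i=1,
\end{equation}
where the $S_i$ are pairwise compatible and their vectors are affinely independent. In particular $s\le d+1$. Let $f_i$ be the fractional part of $n\lambda_i$. The sum $r=\sum_if_i$ is an integer smaller than $s$, so $r\le d$.

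\paragraph*{Part 1 (few unallocated items).}
Let $\delta=(d+1)/4$, and use~\eqref{eq:combination} with $y'_j=\max\{0,y_j-\delta/n\}$. Round $n\lambda_i$ up for the $r$ largest fractional parts, and down for the others. This gives integers $n_i$ with sum $n$. Assign $S_i$ to $n_i$ agents. The total amount rounded up equals the total amount rounded down. The latter is the sum of the $s-r$ smallest $f_i$, which is at most $(s-r)r/s\le s/4\le\delta$.

The number of extra items of type $j$ that are used therefore differs from $ny'_j$ by at most $\delta$. If $y'_j>0$, it lies between $ny_j-2\delta$ and $ny_j$. If $y'_j=0$, then no $S_i$ contains $j$, so none is used, and $ny_j\le\delta$. In both cases the supply suffices, and at most $2\delta\le(t+1)/2$ items of type $j$ are left. The allocation is EF1.

\paragraph*{Part 2 (few exceptional agents).}
Use~\eqref{eq:combination} with $y'=y$, and assign $S_i$ to $\lfloor n\lambda_i\rfloor$ agents. These $n-r\ge n-t$ agents are pairwise mutually EF1. The extra items not yet used form the integer vector
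\[
e=\sum_if_i\one_{S_i},
\]
whose entries lie between $0$ and $r$. Give them to the other $r$ agents, with at most one item of each type per agent.

\paragraph*{Part 3 (three types).}
We show in the appendix that if $d\le3$, then in Part 2 either $r=0$, or $r=2$ and the last two agents can be assigned sets that make the complete allocation EF1.
\end{proof}

\section{Conclusion}

For identical agents, the restriction to three values in~\cite{BKPR} can be replaced by the absence of crossings. With no restriction on the common valuation, one added or removed item suffices to resolve envy, and EF1 can be achieved by withholding a number of items that depends only on the number of types.

Whether complete EF1 allocations exist for every identical valuation is still open. By Theorem~\ref{thm:hull}, there are always pairwise compatible bundles, with nonnegative multiplicities summing to $n$, that use each item exactly once. What remains is to make the multiplicities integers. A counterexample would need at least four types whose supplies are not divisible by $n$, and a crossing between two segments in every order of the items. The first case to consider is that of four values. It would also be useful to have an efficient algorithm for Theorem~\ref{thm:hull}, since our proof gives only existence.

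\begin{thebibliography}{99}

\bibitem{AK} S.~Avvakumov and R.~Karasev. Equipartition of a segment. \emph{Mathematics of Operations Research}, 2023. arXiv:2009.09862.

\bibitem{ACIW} H.~Aziz, I.~Caragiannis, A.~Igarashi, and T.~Walsh. Fair allocation of indivisible goods and chores. \emph{Autonomous Agents and Multi-Agent Systems}, 36, 2022.

\bibitem{BV} S.~Barman and P.~Verma. Fair division beyond monotone valuations with applications to equitable graph partitioning. arXiv:2501.14609.

\bibitem{Berczi} K.~B\'erczi, E.~R. B\'erczi-Kov\'acs, E.~Boros, F.~T. Gedefa, N.~Kamiyama, T.~Kavitha, Y.~Kobayashi, and K.~Makino. Envy-free relaxations for goods, chores, and mixed items. \emph{Theoretical Computer Science}, 2024. arXiv:2006.04428.

\bibitem{BKPR} U.~Bhaskar, G.~Kumar, Y.~Pandit, and Rakshitha. EF1 allocations for identical trilean and separable single-peaked valuations. arXiv:2411.19881.

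\bibitem{BSV} U.~Bhaskar, A.~R. Sricharan, and R.~Vaish. On approximate envy-freeness for indivisible chores and mixed resources. In \emph{APPROX/RANDOM}, 2021.

\bibitem{Bilo22} V.~Bil\`o, I.~Caragiannis, M.~Flammini, A.~Igarashi, G.~Monaco, D.~Peters, C.~Vinci, and W.~S. Zwicker. Almost envy-free allocations with connected bundles. \emph{Games and Economic Behavior}, 131, 2022.

\bibitem{BLV} V.~Bil\`o, M.~Loebl, and C.~Vinci. Approximately envy-free and equitable allocations of indivisible items for non-monotone valuations. arXiv:2503.05695. Preliminary version in \emph{AAAI}, 2026.

\bibitem{Budish} E.~Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy}, 119, 2011.

\bibitem{CRDS} B.~Cookson, J.~de Raaij, M.~Dupr\'e la Tour, and N.~Shah. Balanced fair division. arXiv:2612.29275.

\bibitem{DI} M.~Dupr\'e la Tour and A.~Igarashi, 2026. Reference [DI26] of~\cite{CRDS}; its results are quoted here from~\cite{BLV,CRDS}.

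\bibitem{Fan} K.~Fan. A generalization of Tucker's combinatorial lemma with topological applications. \emph{Annals of Mathematics}, 56, 1952.

\bibitem{HR} C.~R. Hobby and J.~R. Rice. A moment problem in $L_1$ approximation. \emph{Proceedings of the American Mathematical Society}, 16, 1965.

\bibitem{HHSY} H.~Hosseini, V.~Prakash HV, A.~Sethia, and J.~Yadav. The landscape of almost equitable allocations. arXiv:2511.07395.

\bibitem{Igarashi} A.~Igarashi. How to cut a discrete cake fairly. In \emph{AAAI}, 2023.

\bibitem{LMMS} R.~J. Lipton, E.~Markakis, E.~Mossel, and A.~Saberi. On approximately fair allocations of indivisible goods. In \emph{EC}, 2004.

\bibitem{PS} T.~Prescott and F.~E. Su. A constructive proof of Ky Fan's generalization of Tucker's lemma. \emph{Journal of Combinatorial Theory, Series A}, 111, 2005.

\bibitem{SV} N.~Shah and P.~Verma. Fair division under Boolean valuations: Beyond normalization. arXiv:2608.29497.

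\bibitem{Tong} H.~Tong. Some characterizations of normal and perfectly normal spaces. \emph{Duke Mathematical Journal}, 19, 1952.

\end{thebibliography}

\appendix

\section{Appendix}

\subsection{Three Item Types}

We use the theorem of B\'erczi et al.~\cite[Theorem~1]{Berczi} that two agents with arbitrary valuations have a complete EF1 allocation. Adding a constant to a valuation does not affect EF1, so the value of the empty set is immaterial.

\begin{proof}[Proof of Theorem~\ref{thm:types}, Part 3]
We keep the notation of Part 2, and assume $d\le3$. If $r=0$, all agents are mutually EF1. So suppose $r\ge1$, and let $s'\le d+1\le4$ be the number of indices with $f_i>0$.

If $r=1$, then the integer vector $e$ is a convex combination of distinct vertices of the cube, with all coefficients below $1$. This is impossible, since every integer point of the cube is an extreme point. If $r=s'-1$, the integer vector $\sum_{i:f_i>0}(1-f_i)\one_{S_i}$ gives the same contradiction. As $r<s'$, we conclude that $2\le r\le s'-2$. Hence $r=2$, $s'=s=4$, and $d=3$.

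The point $e/2$ lies in the interior of the tetrahedron spanned by $S_1,\dots,S_4$, and hence in the interior of the cube. So $e=(1,1,1)$. For each $j\in[3]$ we therefore have
\[
\sum_{i:\,j\in S_i}f_i=1=\sum_{i:\,j\notin S_i}f_i .
\]
Since every $f_i$ is below $1$, each coordinate splits the four sets into two pairs. Different coordinates give different pairings, as otherwise the four vectors would lie in a plane. Four objects have exactly three pairings, so any two of the sets agree in exactly one coordinate. This has two consequences.
\begin{enumerate}
\item No two of the sets are complementary. So each of the four complementary pairs of subsets of $[3]$ contains one of them.
\item For $i\ne i'$, the sets $[3]\setminus S_i$ and $S_{i'}$ differ in exactly one element. So one is a child of the other, and they are compatible.
\end{enumerate}
By the two-agent theorem applied to $u$, some complementary pair is compatible. By the first consequence, this pair is $\{S_i,[3]\setminus S_i\}$ for some $i$. By the second, the five sets $S_1,\dots,S_4,[3]\setminus S_i$ are pairwise compatible. Assigning $S_i$ and $[3]\setminus S_i$ to the last two agents uses exactly the remaining extra items $e$, and gives a complete EF1 allocation.
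\end{proof}

\end{document}
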